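# Which ω-Regular Specifications Can Be Certified from Data? A Classification for Lipschitz Systems with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Game abstractions learned from noisy samples yield policies that satisfy a temporal specification almost surely. We determine when these abstractions, or any other sound method, can also recover the whole winning region. We consider unknown Lipschitz dynamics in dimension $n\ge2$, finite input sets, a bounded workspace that must not be left, and additive noise that fills a cube of known radius. The loss is the expected volume of winning states left uncertified after $N$ uniformly placed samples, under uniform noise and averaged over the noise radius.

For systems with an adversarial environment input, every nonempty ω-regular specification falls into one of three regimes. For safety specifications, the optimal worst-case loss is $N^{-1/(n+1)}$ up to a logarithmic factor. For all other deterministic Büchi specifications, the loss tends to zero on every system, but can do so arbitrarily slowly. For every remaining specification, there is a piecewise affine system on which the loss of every sound learner stays bounded away from zero. Without an environment input, the same classification holds with GR(1) in place of Büchi. Fair game abstractions attain all the upper bounds. The lower bounds hold even for learners that may err with probability one half.

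## 1 Introduction

**Motivation** Sağlam et al. (2025) synthesize policies for unknown stochastic systems by learning a fair game from samples and updating its solution as data arrive. Their winning region is sound and grows with the data. This leaves open what it grows *to*. If a state is still uncertified, the user needs to know whether more data and a finer grid will help, or whether a different method is needed.

**Challenges** Almost-sure satisfaction is discontinuous in the dynamics, so convergence of the learned model does not imply convergence of the winning region. It is not monotone in the noise either: more noise threatens safety but helps to reach goals. Finally, both the controller and its environment can exploit events of vanishing probability, which no finite data set resolves.

**Contribution** For Lipschitz systems with finite input sets and additive noise filling a cube, in dimension at least two, we classify all nonempty ω-regular specifications by how fast their winning regions can be certified, on average over the noise radius. Against an environment, certification converges on all systems exactly for deterministic Büchi specifications. Without an environment, it does so exactly for GR(1). Whenever some sound learner converges on all systems, the fair game abstraction does.

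## 2 Overview

**Running Example** A robot repeatedly observes a random parameter $t$, and a maneuver is then tried or skipped. Under noise of radius $r$, a try can reach a goal if $t<r$, and can hit a hazard if $b(t)<r$. The function $b$ is part of the unknown dynamics.

To reach the goal without hitting the hazard, the robot waits for a parameter with $t<r\le b(t)$. This condition survives a small decrease of $r$, which is the source of our positive results. The gap $b(t)-t$ may be tiny, which makes learning slow.

Now let $b(t)=t$, and suppose that a try at $t=r-\varepsilon$ reaches the goal with probability about $\varepsilon$ and the hazard with probability about $\varepsilon^2$. By letting $\varepsilon$ decrease, the robot can see the goal infinitely often and the hazard finitely often. An arbitrarily small decrease of $b$ destroys this possibility, so data cannot certify it.

**Problem Statement** We use the $L^\infty$ norm. A *cell of side* $h\in\{1,\frac12,\frac14,\dots\}$ is a set $h(k+[0,1)^n)$ with $k\in\mathbb Z^n$. An *arena* consists of a finite union $\mathcal X$ of unit cells, a labeling $\lambda:\mathcal X\to\Sigma$ that is constant on unit cells, finite input sets $\mathcal U,\mathcal V$, and a constant $L$. The dynamics are

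$$x_{k+1}=f(x_k,u_k,v_k)+w_k,$$

where $f:\mathcal X\times\mathcal U\times\mathcal V\to\mathbb R^n$ is unknown and $L$-Lipschitz in $x$. The $w_k$ are i.i.d. Their law has *level* $r$ if it has a density that is positive almost everywhere on $[-r,r]^n$ and zero elsewhere.

The controller chooses $u_k$, and then the environment chooses $v_k$. Both use Borel policies, which may be randomized and history-dependent. The case $|\mathcal V|=1$ is that of Sağlam et al. (2025).

A run is *winning* for $\Phi\subseteq\Sigma^\omega$ if it stays in $\mathcal X$ and $\lambda(x_0)\lambda(x_1)\cdots\in\Phi$. The *winning region* consists of the states from which some controller policy wins with probability one against every environment policy. We write $W(f,r)$ for this region under uniform noise of level $r$.

The data set $\mathbf D_N$ contains $N$ independent samples $(x,u,v,x^+)$, with $(x,u,v)$ uniform on $\mathcal X\times\mathcal U\times\mathcal V$. A *learner* knows the arena, $\Phi$ and $r$. It maps $\mathbf D_N$, measurably and possibly at random, to a set $\widehat W\subseteq\mathcal X$. It is *sound* if, under uniform noise,

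$$\mathbb P(x\in\widehat W)\le\tfrac12\quad\text{for all }f,\ N,\ r\in[1,2]\text{ and }x\notin W(f,r).$$

This weak requirement also covers methods with statistical confidence guarantees. The *loss* of a learner, again under uniform noise, is

$$\ell_N(f)=\int_1^2\mathbb E\,\mathrm{vol}\big(W(f,r)\setminus\widehat W\big)\,dr .$$

Every ω-regular $\Phi$ has a deterministic parity automaton $(Q,q_0,\delta,c)$, which accepts when the largest priority $c(q)$ seen infinitely often is even. We distinguish three nested classes.

- $\Phi$ is *safety* if every word outside $\Phi$ has a prefix with no extension in $\Phi$.
- $\Phi$ is *Büchi* if it has such an automaton with priorities in $\{1,2\}$.
- $\Phi$ is *GR(1)* if it has one with priorities in $\{0,1,2\}$.

By the usual counter construction, the last class is that of deterministic automata with a GR(1) acceptance condition $\bigwedge_i\mathsf{GF}a_i\to\bigwedge_j\mathsf{GF}b_j$ (Bloem et al. 2012).

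**Existing Approaches** Majumdar, Mallik, and Soudjani (2020) and Majumdar et al. (2024) build sound games from under- and over-approximations of reachable sets. Sağlam et al. (2025) learn these approximations from data, and remark that their solver extends to parity and Rabin specifications. Appendix A discusses further work.

**Limitation** These works prove soundness. They do not establish convergence to the true winning region, or compare the abstraction with what other methods could extract from the same data.

**Contribution** Our main theorem addresses both points.

**Theorem 1.** *Let $n\ge2$ and let $\Phi$ be a nonempty ω-regular specification.*

*(a) If $\Phi$ is safety, the game learner of Sec. 3 has $\ell_N(f)=O((\log N/N)^{1/(n+1)})$ on every arena, uniformly in $f$. For some arena and some $f$, every sound learner has $\ell_N(f)\ge N^{-1/(n+1)}$ for all $N$.*

*(b) If $\Phi$ is Büchi but not safety, the game learner has $\ell_N(f)\to0$ for every arena and every $f$. There is an arena with the following property: for every sequence $\varepsilon_N\to0$ in $(0,1]$, some $f$ forces $\ell_N(f)\ge\varepsilon_N$ for all $N$ and all sound learners.*

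*(c) If $\Phi$ is not Büchi, then for some arena and some piecewise affine $f$, every sound learner has $\ell_N(f)\ge1$ for all $N$.*

*For arenas with $|\mathcal V|=1$, the same statements hold with "GR(1)" in place of "Büchi".*

| Specification | Without environment | With environment |
|---|---|---|
| safety | $\tilde\Theta(N^{-1/(n+1)})$ | $\tilde\Theta(N^{-1/(n+1)})$ |
| Büchi, not safety | converges, arbitrarily slowly | converges, arbitrarily slowly |
| GR(1), not Büchi | converges, arbitrarily slowly | impossible in general |
| not GR(1) | impossible in general | impossible in general |

The proof has three parts.

① **Tight Abstractions.** With enough data, the learned reachable sets lie between the true ones for a slightly smaller and a slightly larger noise level (Sec. 3).

② **One-Sided Monotonicity.** For the convergent classes, all states that win at level $R$ are eventually certified at every level slightly below $R$. This gives completeness at all but countably many levels (Sec. 4).

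③ **Lower Bounds.** One construction realizes the running example inside any specification that lies outside a given class (Sec. 5).

## 3 Learning Tight Game Abstractions

We use the construction of Sağlam et al. (2025), adding the environment input, the automaton, and a grid that is refined as $N$ grows.

**Bounds from Samples** For a fixed pair $(u,v)$, let $i$ range over the samples with these inputs. Define, coordinatewise,

$$\check f(x)=\max_i\big(x_i^+-L\|x_i-x\|\big)-r,\qquad \hat f(x)=\min_i\big(x_i^++L\|x_i-x\|\big)+r .$$

Without samples the bounds are infinite. Almost surely, $\check f\le f(\cdot,u,v)\le\hat f$.

Let $h_N$ be the largest power of two that is at most $N^{-1/(n+1)}$, and use cells of side $h_N$. For a cell $s\subseteq\mathcal X$, let

- $\overline F(s,u,v)$ be the set of cells that meet the box $[\inf_s\check f-r,\ \sup_s\hat f+r]$;
- $\underline F(s,u,v)$ be the set of cells contained in the box $[\sup_s\hat f-r,\ \inf_s\check f+r]$.

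**Abstract Fair Games** At a vertex $(s,q)$, Player 0 chooses $u$. Player 1 then chooses $v$ and a cell $s'\in\overline F(s,u,v)$. If $s'\not\subseteq\mathcal X$, Player 0 loses. Otherwise the play moves to $(s',q')$ with $q'=\delta(q,\lambda(s))$.

An infinite play is *fair* if, whenever $(s,q,u,v)$ occurs infinitely often, so does $(s',q')$ for every $s'\in\underline F(s,u,v)$. Player 0 wins an infinite play if it is unfair or satisfies the parity condition. The *game learner* returns the union $\widehat W_N$ of the cells $s$ for which Player 0 wins from $(s,q_0)$.

We use an automaton for the smallest of our classes that contains $\Phi$, if there is one. For safety, all states have priority 2, except for an absorbing state of priority 1.

**Lemma 1.** *For every ω-regular $\Phi$ and every noise law of level $r$, almost surely $\widehat W_N$ is contained in the winning region.*

**Tightness** Let $B(y,\rho)$ be the open ball of radius $\rho$. The game is *$(\rho,R)$-tight* if, for all $s,u,v$ and all $x\in s$:

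- **(T1)** every cell of $\overline F(s,u,v)$ is contained in $B(f(x,u,v),R)$;
- **(T2)** every cell that meets $B(f(x,u,v),\rho)$ belongs to $\underline F(s,u,v)$.

**Lemma 2.** *For every noise law of level $r$ there are random variables $\gamma_N$, tending to $0$ almost surely, such that (T1) holds for $R>r+\gamma_N$ and (T2) holds for $\rho\le r-\gamma_N$. For uniform noise and $r\in[1,2]$, we have $\gamma_N<C(\log N/N)^{1/(n+1)}$ with probability $1-O(1/N)$. The constants depend only on the arena.*

## 4 Exploiting One-Sided Monotonicity

Throughout this section we assume:

> **(H)** Either $\Phi$ is Büchi, or $\Phi$ is GR(1) and $|\mathcal V|=1$.

**The Product System** Let $Z=\mathbb R^n\times Q$. Balls, volumes and translations in $Z$ are taken within each copy of $\mathbb R^n$. A point $z=(x,q)$ has priority $c(q)$, and is *live* if $x\in\mathcal X$. The *nominal successor* of a live point is

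$$p(z,u,v)=\big(f(x,u,v),\ \delta(q,\lambda(x))\big).$$

For a Borel set $A\subseteq Z$, put

$$\Box_\rho A=\{y:\mathrm{vol}(B(y,\rho)\setminus A)=0\},\qquad \Diamond_\rho A=\{y:\mathrm{vol}(B(y,\rho)\cap A)>0\}.$$

**A Fixpoint with Two Radii** Fix $R>0$. Let $S_0=Z$ and

$$S_{j+1}=\{z\text{ live}: c(z)=0\text{ and }\exists u\,\forall v\ \ p(z,u,v)\in\Box_RS_j\}.$$

Put $S=\bigcap_jS_j$ and $T=S\cup\{z:c(z)=2\}$. In the Büchi case $S$ is empty. For $0<\rho\le R$, define

$$\mathsf{Pre}_\rho(A,C)=\big\{z\text{ live}:\exists u\,\forall v\ \big[p(z,u,v)\in\Box_RA\ \wedge\ \big(z\in T\vee p(z,u,v)\in\Diamond_\rho C\big)\big]\big\}.$$

Thus $A$ must be preserved under noise of radius $R$, while progress may use only noise of radius $\rho$. Let

$$C_0^\rho(A)=\emptyset,\qquad C_{j+1}^\rho(A)=\mathsf{Pre}_\rho\big(A,C_j^\rho(A)\big),\qquad\Gamma(A)=\bigcup_jC_j^R(A).$$

Start from $A_0=\mathcal X\times Q$, set $A_{\alpha+1}=\Gamma(A_\alpha)$, and take intersections at limit ordinals.

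**Theorem 2.** *Assume (H). The sets $A_\alpha$ stabilize at a Borel set $A^*$, and the following hold.*

*(a) There are $\rho(R)\in(0,R)$ and $J\in\mathbb N$ with $A^*=C_J^{\rho(R)}(A^*)$.*

*(b) For every noise law of level $R$, the winning region is $\{x:(x,q_0)\in A^*\}$. One deterministic policy, stationary on $Z$, wins from all of it.*

Under (H), the winning region therefore equals $W(f,R)$ for every law of level $R$. Part (a) says that progress never needs the outermost layer of the noise. This slack can absorb the learning error.

**Theorem 3.** *Assume (H). If the game is $(\rho(R),R)$-tight, then $W(f,R)\subseteq\widehat W_N$. For safety specifications, (T1) alone suffices. In particular, for data of any level $r\in(\rho(R),R)$, almost surely*

$$W(f,R)\subseteq\widehat W_N\subseteq W(f,r)\quad\text{for all large }N.\tag{1}$$

**Completeness** The two sides of (1) refer to different noise levels. A counting argument closes this gap.

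**Theorem 4.** *Assume (H). Fix an arena, dynamics $f$ and a set $I\subseteq\mathcal X$. For all but countably many $r>0$, and every noise law of level $r$, the following hold almost surely.*

*(a) $\mathrm{vol}(W(f,r)\setminus\widehat W_N)\to0$.*

*(b) If $I\subseteq W(f,r)$, then $I\subseteq\widehat W_N$ for all large $N$.*

Outside the exceptional levels, sampling until $I$ is certified thus terminates almost surely if a controller for $I$ exists, and almost surely does not terminate otherwise.

**Corollary 1.** *The upper bounds of Theorem 1 hold.*

## 5 Lower Bounds for All Learners

**Loops** Let all automaton states be reachable. A *loop* is the set of states of a nonempty closed walk. It is *accepting* if its largest priority is even, and *rejecting* otherwise. Parts (II) and (III) of the next lemma are due to Wagner (1979) and Landweber (1969), respectively.

**Lemma 3.** *(I) If $\Phi$ is not safety, some rejecting loop $\Lambda_1$ contains a state from which an ultimately periodic word $\xi$ is accepted.*

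*(II) If $\Phi$ is not GR(1), there are loops $\Lambda_1\subset\Lambda_2\subset\Lambda_3$ that are rejecting, accepting and rejecting, in this order.*

*(III) If $\Phi$ is not Büchi, some accepting loop $\Lambda_1$ lies in a rejecting loop $\Lambda_2$.*

In each case fix a state $q\in\Lambda_1$, in case (I) the one given by the lemma. Let $\sigma$ be a nonempty word leading from $q_0$ to $q$. Let $\beta_i$ be a word of length at least four that leads from $q$ to $q$ and visits exactly $\Lambda_i$.

**Rooms and Corridors** The workspace is a union of *rooms*. These are translates of $[-20,20)^n$ with centers $100$ apart on the first axis, and each carries one letter. We use coordinates $x(1),x(2),\dots$ relative to the center of the current room.

A *move to* $(H;y_1,y_2)$ means that $f$ equals the center of room $H$ plus $(y_1,y_2,0,\dots,0)$. We always have $|y_i|\le60$ and $r\le2$, so the successor lies in $H$ or outside $\mathcal X$. The move is *safe* if $|y_1|,|y_2|\le20-r$. A safe move enters $H$ almost surely. Any other move leaves $\mathcal X$ with positive probability.

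A *corridor* spells a word by a chain of rooms, each moving to the center of the next regardless of the inputs. A corridor ending in a cycle spells an ultimately periodic word.

**The Gadget** Let $\mathcal U=\{0,1\}$, and let $b:[1,2]\to[\frac34,3]$ be 2-Lipschitz. A corridor starts in room $H_0$, spells $\sigma$, and leads to the center of room $H_1$. Rooms $H_1$ and $H_2$ carry the first two letters of $\beta_1$. Rooms $H_3$ and $H_3'$ both carry its third letter. In $H_1$, put $t=\min\{2,\max\{1,1+x(1)\}\}$. Write $a_+=\max\{a,0\}$.

| Room | Input 0 | Input 1 |
|---|---|---|
| $H_1$ | *skip:* $(H_2;-2,-9)$ | *try:* $(H_2;-t/2,-3b(t))$ |
| $H_2$ | *pass:* $(H_3;0,x(2))$ | *claim:* $(H_3';(20-2x(1))_+,x(2))$ |
| $H_3$ | *proceed:* $(H_{\rm neutral};0,(20+x(2))_+)$ | *concede:* $(H_{\rm bad};0,0)$ |
| $H_3'$ | *proceed:* $(H_{\rm good};0,(20+x(2))_+)$ | *concede:* $(H_{\rm bad};0,0)$ |

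The rooms $H_{\rm neutral},H_{\rm good},H_{\rm bad}$ start three corridors, each of which first spells the rest of $\beta_1$. The neutral corridor then returns to the center of $H_1$. The other two continue as follows.

| Case | Input in $H_1$ chosen by | Good corridor | Bad corridor |
|---|---|---|---|
| (I) | controller | spells $\xi$ | leaves $\mathcal X$ |
| (II) | controller | spells $\beta_2$, returns | spells $\beta_3$, returns |
| (III) | environment | spells $\beta_1^\omega$ | spells $\beta_2$, returns |

All other inputs are chosen by the controller. Thus $|\mathcal V|=1$ in cases (I) and (II), and $|\mathcal V|=2$ in case (III).

Call the resulting dynamics $f_b$. They are 6-Lipschitz within each room and uniformly bounded, and distinct rooms are at distance at least $60$. Hence one constant $L$ works for all $b$. Moreover, $\|f_b-f_{b'}\|_\infty\le3\|b-b'\|_\infty$.

**Theorem 5.** *Let $r\in(1,2)$ and let the noise be uniform.*

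*(a) In case (I), all of $H_0$ is winning if $b(r)>r$. No state of $H_0$ is winning if $b(t)\le t$ for all $t<r$.*

*(b) In cases (II) and (III), all of $H_0$ is winning for $b(t)=t$. No state of $H_0$ is winning for $b(t)=t-\eta$ with $0<\eta\le\frac14$.*

**Indistinguishability** A sound learner cannot confidently certify a state that loses in a statistically indistinguishable system.

**Lemma 4.** *For uniform noise of level $r\ge1$, the laws of $\mathbf D_N$ under $f$ and $f'$ have total variation distance at most $\frac n2N\,\mathbb E\|f-f'\|$. The expectation is over uniform $(x,u,v)$.*

**Corollary 2.** *The lower bounds of Theorem 1 hold.*

*Remark.* Majumdar et al. (2024) assess their error by also computing an outer approximation of the winning region. Beyond safety, no outer approximation learned from data can converge on every system. In case (I), $H_0$ loses for $b(t)=t$ and wins for $b(t)=t+\eta$, for all $r\in(1,2)$. By Lemma 4 with $\eta\to0$, a method that retains each winning state with probability at least $\frac12$ also retains each of these losing states with probability at least $\frac12$.

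## 6 Conclusion

In the setting of Sec. 2, fair game abstractions converge for every specification for which convergence on all systems is possible. For safety they attain the optimal worst-case rate up to a logarithm, and beyond safety no method has a guaranteed rate. An environment input moves the boundary of convergence from GR(1) down to Büchi.

The exceptional levels in Theorem 4 cannot be removed (Appendix E). Our lower bounds use specially constructed systems and do not show that failure is typical. We leave open the classification in dimension one, for infinite input sets, and for noise without a density.

## A Related Work

**Game Abstractions** Svoreňová et al. (2017) refine stochastic games for almost-sure GR(1) control of known linear systems. Our games are those of Majumdar et al. (2024), learned as in Sağlam et al. (2025), and Lemma 1 is their soundness result in our notation. Nazeri et al. (2026) study fairness directly on continuous state spaces. The estimation rate in Lemma 2 is known for Lipschitz interpolation (Huang, Roberts, and Calliess 2023). We include both proofs to keep the paper self-contained.

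**Completeness of Abstractions** Using perturbations to obtain termination goes back at least to Fränzle (1999). Meng and Liu (2023) place an abstraction between a known stochastic system and a perturbation of it. Theorem 4 instead compares the output with the winning region of the sampled system itself. Gracia and Lahijanian (2026) and Zhang and Soudjani (2026) prove convergence of finite-horizon satisfaction probabilities, for known and unknown dynamics respectively.

**Strategies in Infinite Systems** The fixpoint of Sec. 4 has the shape of the almost-sure Büchi fixpoint for finite games (de Alfaro and Henzinger 2000). For finitely branching countable MDPs, Kiefer et al. (2017) show that almost-sure winning needs no memory with priorities $\{0,1,2\}$, but may need infinite memory with priorities $\{1,2,3\}$. This suggested the boundary for $|\mathcal V|=1$, and our policy in case (II) uses their idea of taking summable risks. Memory is not the only obstacle to certification: in case (III), a memoryless controller wins and still cannot be certified.

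**Limits of Learning** For finite MDPs with unknown transitions, Alur et al. (2021), Yang, Littman, and Carbin (2022), and Akshay, Bansal, and Mahla (2026) prove impossibility results that already apply to safety or reachability. Knowing the noise support and a Lipschitz bound leads to the different boundaries of Theorem 1. Trichotomies with an arbitrarily slow regime appear in classification theory (Bousquet et al. 2021).

## B Notation

For a noise law $\nu$ of level $R$ and a bounded Borel function $g$ on $Z$, let $\mathsf Pg(y)=\int g(y+w)\,\nu(dw)$. We identify the vertex $(s,q)$ with the set $s\times\{q\}$. We use three standard facts.

**(F1)** The function $\mathsf Pg$ is continuous, because translation is continuous in $L^1$. Likewise, $\Diamond_\rho A$ is open and $\Box_\rho A$ is closed. The latter is compact if $A$ is bounded. The operator $\Diamond_\rho$ commutes with countable unions, and $\Box_\rho$ with countable intersections.

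**(F2)** The point $y+w$ lies in $A$ almost surely iff $y\in\Box_RA$. It lies in $A$ with positive probability iff $y\in\Diamond_RA$.

**(F3)** Fix $j$ and $\varepsilon>0$. Almost surely, if at infinitely many times the conditional probability of visiting a given set within $j$ steps is at least $\varepsilon$, then the set is visited infinitely often. This is the conditional Borel–Cantelli lemma, applied to each residue class of times modulo $j$.

## C Supplementary Material for Sec. 3

### Proof of Lemma 1

Apply a winning strategy of Player 0 to the cells visited by the system. Since $\check f\le f\le\hat f$, the next cell almost surely belongs to $\overline F(s,u,v)$. The run therefore induces a play consistent with the strategy, and in particular stays in $\mathcal X$.

Let $s'\in\underline F(s,u,v)$. The compact set $\{y:s'\subseteq y+[-r,r]^n\}$ contains $f(x,u,v)$ for all $x\in s$. On this set, $y\mapsto\nu(s'-y)$ is continuous and positive, so it is bounded away from zero. By (F3) the play is almost surely fair. Hence it satisfies the parity condition. ∎

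### Proof of Lemma 2

Let $e_N$ be the supremum of $\|\hat f-f\|$ and $\|f-\check f\|$ over all $(x,u,v)$. Put $\gamma_N=e_N+(L+1)h_N$.

For $x\in s$, the outer box lies within distance $r+e_N+Lh_N$ of $f(x,u,v)$. The inner box contains every point within distance $r-e_N-Lh_N$ of it. Cells have diameter $h_N$, so (T1) and (T2) hold as stated.

Fix a cell side $h$. Suppose that for every cell of side $h$ in $\mathcal X$, every $(u,v)$, every coordinate $i$ and both signs, some sample starts in that cell, uses $(u,v)$, and has noise $\pm w(i)\ge r-h$. Inserting these samples in the definitions of $\check f$ and $\hat f$ gives $e_N\le(2L+1)h$.

There are $O(h^{-n})$ such requirements, and a sample meets each with positive probability. Thus $\gamma_N\to0$ almost surely.

For uniform noise and $r\in[1,2]$, each of these probabilities is at least $\kappa h^{n+1}$, where $\kappa=(4|\mathcal U||\mathcal V|\,\mathrm{vol}\,\mathcal X)^{-1}$. Some requirement fails with probability $O(h^{-n}e^{-\kappa Nh^{n+1}})$. For large $N$, take the least power of two $h$ with $\kappa Nh^{n+1}\ge2\log N$. The failure probability is then $O(1/N)$. ∎

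## D Supplementary Material for Sec. 4

### Proof of Theorem 2

**Stabilization.** The operator $\Gamma$ is monotone and preserves Borel sets. Hence the $A_\alpha$ decrease and are Borel for countable $\alpha$. A decreasing transfinite sequence of closed subsets of $Z$ can decrease strictly only countably often. So $\Box_RA_\alpha=\Box_RA_{\alpha+1}$ for some countable $\alpha$. Since $\Gamma(A)$ depends only on $\Box_RA$, the set $A^*=A_{\alpha+1}$ is a fixpoint.

The sets $C_j^\rho(A)$ increase with $j$ and with $\rho$. Since $\mathcal V$ is finite, (F1) gives

$$\Gamma(A)=\mathsf{Pre}_R(A,\Gamma(A)).\tag{2}$$

The sets $S_j$ decrease and $\mathcal U$ is finite. Thus every $z\in S$ has an input $u$ with $p(z,u,v)\in\Box_RS$ for all $v$. Call it an *$S$-input*. Induction on $\alpha$ now gives $S\subseteq A_\alpha$ for all $\alpha$.

**Part (a).** Write $C_j^\rho=C_j^\rho(A^*)$. We show by induction on $j$ that

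$$C_j^R=\bigcup_{\rho<R}C_j^\rho\qquad\text{and}\qquad\Diamond_RC_j^R=\bigcup_{\rho<R}\Diamond_\rho C_j^\rho .$$

The first identity is trivial for $j=0$. If it holds for $j$, then $B(y,\rho)\cap C_j^\rho$ increases to $B(y,R)\cap C_j^R$ as $\rho\uparrow R$. This gives the second identity for $j$. The second identity gives the first for $j+1$, because one radius serves all of the finitely many $v$.

Consequently,

$$\Box_RA^*\subseteq\Diamond_RA^*=\bigcup_j\bigcup_{\rho<R}\Diamond_\rho C_j^\rho .$$

The left side is compact, and the right side is a directed union of open sets. Hence $\Box_RA^*\subseteq\Diamond_\rho C_j^\rho$ for some $j$ and some $\rho<R$.

Every $z\in A^*$ has an input all of whose nominal successors lie in $\Box_RA^*$. Therefore $A^*\subseteq C_{j+1}^\rho\subseteq\Gamma(A^*)=A^*$.

**Part (b): points of $A^*$ win.** On $S$, let $\pi(z)$ be the first $S$-input. On $A^*\setminus S$, take the least $j$ with $z\in C_j^R$, and let $\pi(z)$ be the first input witnessing this membership. This policy is Borel. By (F2), almost surely the run stays in $A^*$, and stays in $S$ once it enters $S$.

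Let $g_0=0$. Let $g_{j+1}$ equal $1$ on $A^*\cap T$, equal $0$ outside $A^*$, and satisfy

$$g_{j+1}(z)=\min_v\mathsf Pg_j\big(p(z,\pi(z),v)\big)\quad\text{for }z\in A^*\setminus T.$$

Against any environment, $g_j$ is a lower bound on the probability of visiting $T$ among the first $j$ states. By induction, $g_j>0$ on $C_j^R$. Part (a) then gives $g_J>0$ on $A^*$.

So $\mathsf Pg_J$ is continuous and positive on the compact set $\Box_RA^*$, which contains all nominal successors under $\pi$. By (F3), $T$ is almost surely visited infinitely often. The run thus enters $S$ or sees priority 2 infinitely often. In both cases it wins.

**Part (b): other points do not win.** A live point $z\notin A^*$ has a unique *rank* $\alpha$ with $z\in A_\alpha\setminus A_{\alpha+1}$. By (2), for each $u$ there is a $v$ such that

1. $p(z,u,v)\notin\Box_RA_\alpha$, or
2. $z\notin T$ and $p(z,u,v)\notin\Diamond_RA_{\alpha+1}$.

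Let the environment choose the first such $v$, and a fixed input on $A^*$. There are countably many ranks, so this policy is Borel.

Suppose that a controller policy wins almost surely against it from a live point outside $A^*$. Then the run stays live almost surely. Let $\alpha$ be the least rank visited with positive probability, and let $E$ be the event that this rank is visited.

Almost surely the run stays in $A_\alpha$. By (F2), its nominal successors then lie in $\Box_RA_\alpha$. So the second alternative holds at every visit to rank $\alpha$. It follows that, almost surely on $E$, the run eventually remains at rank $\alpha$, avoids $T$, and has all nominal successors outside $\Diamond_RA_{\alpha+1}$. In the Büchi case such a run loses, a contradiction.

It remains to treat GR(1) with $|\mathcal V|=1$. Let $Y$ be the closure of the range of $p$, with $\Diamond_RS$ removed. This set is compact. Since $S\subseteq A_{\alpha+1}$, almost surely on $E$ the nominal successors eventually lie in $Y$.

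Let $d_0=0$. Put $d_{j+1}(z)=1$ if $z$ is not live or $c(z)\ne0$, and $d_{j+1}(z)=\min_u\mathsf Pd_j(p(z,u))$ otherwise. Under any policy, $d_j$ is a lower bound on the probability of an exit or a nonzero priority among the first $j$ states. The $d_j$ increase with $j$, and induction gives $\{d_j=0\}=S_j$.

Every $y\in Y$ lies outside $\Box_RS=\bigcap_j\Box_RS_j$, so $\mathsf Pd_j(y)>0$ for some $j$. By continuity and compactness, there are $j$ and $\varepsilon>0$ with $\mathsf Pd_j\ge\varepsilon$ on $Y$.

Exits have probability zero. By (F3), almost surely on $E$ the run therefore sees nonzero priorities infinitely often. It eventually avoids priority 2, so it loses. This is again a contradiction. ∎

### Proof of Theorem 3

Let $\rho=\rho(R)$. The *index* of a vertex that meets $A^*$ is the least $j$ for which it meets $C_j^\rho(A^*)$. It exists by Theorem 2(a). Player 0 uses the following positional strategy.

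- At a vertex that meets $S$, she fixes a point of $S$ in it and plays an $S$-input of that point.
- At any other vertex of index $j$, she fixes a point $z\in C_j^\rho(A^*)$ in it and plays an input witnessing this membership.

By (T1), every successor vertex lies in the $R$-ball around a nominal successor of the fixed point. Vertices have positive volume. So in the first case every successor meets $S$, and in both cases every successor meets $A^*$. Plays therefore stay in $\mathcal X$. A play that reaches a vertex meeting $S$ sees only priority 0 from then on, and wins.

Consider a fair play that reaches no such vertex. Among its infinitely recurring vertices, choose one of least index $j$. Let $z$ be its fixed point and $u$ its input. Some $v$ is played there infinitely often.

Suppose $z\notin T$. Then $B(p(z,u,v),\rho)$ meets $C_{j-1}^\rho(A^*)$. By (T2) and fairness, a vertex of index less than $j$ recurs infinitely often, a contradiction. Hence $z\in T\setminus S$, so priority 2 recurs and the play is winning.

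By Theorem 2(b), $W(f,R)\subseteq\widehat W_N$. Lemmas 1 and 2 now give (1).

For safety, induction on $j$ shows that $C_j^R(A^*)$ contains no point with the absorbing automaton state. Thus $A^*\subseteq T$, and (T2) is never used. ∎

### Proof of Theorem 4

For a set $P$ of levels, let

$$P^\circ=P\setminus\bigcup_{R\in P}(\rho(R),R).$$

If $R<R'$ both lie in $P^\circ$, then $R\le\rho(R')$. The nonempty intervals $(\rho(R),R)$ with $R\in P^\circ$ are therefore disjoint, and $P^\circ$ is countable.

Apply this to

$$P_I=\{R:I\subseteq W(f,R)\}\quad\text{and}\quad P_a=\{R:\mathrm{vol}\,W(f,R)>a\},\ \ a\in\mathbb Q.$$

Let $r$ lie outside the countable set $P_I^\circ\cup\bigcup_aP_a^\circ$.

If $r\in P_I$, then $r\in(\rho(R),R)$ for some $R\in P_I$, and (1) gives part (b). In the same way, for every rational $a<\mathrm{vol}\,W(f,r)$, almost surely $\mathrm{vol}\,\widehat W_N>a$ for all large $N$. Together with Lemma 1, this gives part (a). ∎

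### Proof of Corollary 1

By Lemma 1, the integrand of $\ell_N$ is $\mathrm{vol}\,W(f,r)-\mathbb E\,\mathrm{vol}\,\widehat W_N$. By (1), each $P_a$ is the union of an open set and the countable set $P_a^\circ$. So the first term is Borel in $r$. The second is Borel because the game is a Borel function of $r$ and the data. Under (H), Theorem 4 and dominated convergence give $\ell_N(f)\to0$.

Now let $\Phi$ be safety, and put $\gamma=C(\log N/N)^{1/(n+1)}$. By Lemma 2 and Theorem 3, $W(f,r+\gamma)\subseteq\widehat W_N$ with probability $1-O(1/N)$. Hence

$$\ell_N(f)\le\int_1^2\big(\mathrm{vol}\,W(f,r)-\mathrm{vol}\,W(f,r+\gamma)\big)\,dr+O(1/N)\le\gamma\,\mathrm{vol}\,\mathcal X+O(1/N).\qquad∎$$

## E Supplementary Material for Sec. 5

### Proof of Lemma 3

For (I), take a word outside $\Phi$ all of whose prefixes extend into $\Phi$. Its recurring states form a rejecting loop. Each of them accepts some word, and hence an ultimately periodic one.

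For (II) and (III), assign new priorities. A state gets 2 if it lies on no rejecting loop. It gets 0 if it lies on an accepting loop contained in a rejecting loop. All other states get 1.

An accepting loop $\Lambda$ stays accepting. Indeed, suppose it has no state of new priority 2, and choose a rejecting loop through each of its states. Their union is a rejecting loop containing $\Lambda$. So all states of $\Lambda$ get priority 0.

A rejecting loop has no state of new priority 2. It stays rejecting unless all its states get priority 0.

If the pattern in (III) is absent, priority 0 is unused. The new automaton then shows that $\Phi$ is Büchi.

If $\Phi$ is not GR(1), the new automaton cannot recognize $\Phi$. So all states of some rejecting loop $\Lambda_1$ get priority 0. For each of them, choose an accepting loop through it and a rejecting loop containing that loop. The union $\Lambda_2$ of the former is an accepting loop. The union $\Lambda_3$ of the latter is a rejecting loop. This is the pattern in (II). ∎

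### Proof of Theorem 5

**One round.** A *round* starts at each visit to $H_1$. It is neutral, good or bad according to the corridor it enters. In each round, $t$ is drawn independently from the same law, which gives positive probability to every open subinterval of $(1,2)$.

Say that the round has an *opening* if claiming is safe in $H_2$. Say that it has an *alarm* if proceeding is unsafe in $H_3$ or $H_3'$. Skipping, trying, passing and conceding are safe along every run from $H_0$. After a skip, there is neither an opening nor an alarm.

After a try, let $w,w'$ be the next two noise vectors. There is an opening iff $-t/2+w(1)\ge r/2$. There is an alarm iff $-3b(t)+w(2)+w'(2)>-r$, whichever input is used in $H_2$. Given $t$, these events are independent, with probabilities

$$P_{\rm open}=\frac{(r-t)_+}{4r},\qquad P_{\rm alarm}=\frac{9\,(r-b(t))_+^2}{8r^2}<\frac12 .\tag{3}$$

The second formula uses $\mathbb P(w(2)+w'(2)>2r-d)=d^2/(8r^2)$ for $0\le d\le2r$, with $d=3(r-b(t))_+$. Both $d\le2r$ and the bound $\frac12$ follow from $b\ge\frac34$ and $r\le2$.

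The *greedy rule* claims exactly at openings and concedes exactly at alarms. Under it, a try gives a bad round with probability $P_{\rm alarm}$ and a good round with probability at least $P_{\rm open}/2$. For $b(t)=t$, (3) therefore gives, conditionally on $t$ and the input in $H_1$,

$$\mathbb P(\text{bad})\le10\,(r-t)_+\,\mathbb P(\text{good}).\tag{4}$$

Conversely, an almost-surely winning policy almost surely makes no unsafe move. Under such a policy, every good round has an opening, and every round with an alarm is bad.

**Case (I).** A run that stays in $\mathcal X$ wins iff it has a good round. A bad round loses.

If $b(r)>r$, then $t<r\le b(t)$ holds on an interval of values of $t$. Try exactly when it holds, and use the greedy rule. Almost surely there is no alarm and some round is good.

Suppose instead that $b(t)\le t$ for all $t<r$. A winning policy must, with positive probability, try at some $t<r$. By (3), an alarm then has positive probability, a contradiction.

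**Case (II).** A run that stays in $\mathcal X$ wins iff it has infinitely many good rounds and finitely many bad rounds.

For $b(t)=t$, use the greedy rule and proceed in phases $k=1,2,\dots$. In phase $k$, try iff $r-2^{-k}<t<r$. End the phase at its first good round. Every phase ends almost surely and contains exactly one good round. By (4), the expected number of bad rounds in phase $k$ is at most $10\cdot2^{-k}$. These bounds are summable, so the policy wins almost surely.

For $b(t)=t-\eta$, a winning policy must almost surely try infinitely often at values $t<r$. Each such try has $P_{\rm alarm}\ge9\eta^2/32$. By (F3) there are infinitely many alarms, a contradiction.

**Case (III).** A run that stays in $\mathcal X$ wins iff it has finitely many bad rounds. There is at most one good round.

For $b(t)=t$, use the greedy rule. By (4), the expected number of bad rounds is at most $10$ against every environment. So the controller wins almost surely.

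For $b(t)=t-\eta$, let the environment try iff $r<t<r+\eta$. Then there are no openings, and each round has the same positive probability of an alarm. A controller that avoids unsafe moves thus has infinitely many bad rounds almost surely. ∎

### Proof of Lemma 4

The uniform laws on two cubes of radius $r$ with centers $y,y'$ have total variation distance at most $\sum_i|y(i)-y'(i)|/(2r)\le\frac n2\|y-y'\|$. Average over $(x,u,v)$ and sum over the $N$ samples. ∎

### Proof of Corollary 2

Suppose that at level $r$ all of $H_0$ wins for $f$, and no state of $H_0$ wins for $f'$. By soundness and Lemma 4, every $x\in H_0$ satisfies

$$\mathbb P_f(x\in\widehat W)\le\tfrac12+\tfrac n2N\,\mathbb E\|f-f'\|.\tag{5}$$

If the last term is at most $\frac14$, the expected uncertified volume within $H_0$ is at least $40^n/4\ge1$. It therefore suffices to find a long enough interval of levels at which such an $f'$ exists. Only the fixed set $H_0$ is used, so the bounds hold with inner measures and integrals wherever $W(f,r)$ is not known to be measurable.

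**Part (c).** Use case (III) in general, and case (II) when $|\mathcal V|=1$. Take $f=f_b$ with $b(t)=t$, which is piecewise affine. Take $f'=f_{b-\eta}$ with $\eta=1/(6nN)$. By Theorem 5(b), the argument applies at every $r\in(1,2)$. Hence $\ell_N(f)\ge1$.

**Part (b).** Use case (I) with $b(t)=t+m(t)$, where

$$m(t)=\inf_{N\ge1}\Big[\frac1{6nN}+(t-1-\varepsilon_N)_+\Big].$$

This function is nondecreasing and 1-Lipschitz. Since $\varepsilon_N\to0$, it satisfies $m(1)=0$ and $0<m(t)\le t-1$ for $t>1$. By Theorem 5(a), all of $H_0$ wins for $f=f_b$ at every $r\in(1,2)$.

For $r\in(1,1+\varepsilon_N)$, put $b'=b-1/(6nN)$. Then $b'(t)\le t$ for all $t<r$, so no state of $H_0$ wins for $f'=f_{b'}$. The last term of (5) is at most $\frac14$. Hence $\ell_N(f)\ge\varepsilon_N$.

**Part (a).** Take a corridor spelling an ultimately periodic word of $\Phi$, whose first three rooms $H_0,H,H'$ lie outside its cycle. Define $f$ by changing the move from $H$ to $(H';18,0)$. All of $H_0$ wins for every $r\le2$.

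Let $\gamma=N^{-1/(n+1)}$, and let $f'$ instead move from $x\in H$ to $(H';18+(\gamma-\|x\|)_+,0)$. One constant $L$ works for all these maps. For $r\in(2-\gamma,2]$, this move is unsafe with positive probability, so no state of $H_0$ wins. Finally,

$$\frac n2N\,\mathbb E\|f-f'\|\le\frac n2N\,\frac{\gamma(2\gamma)^n}{40^n}\le\frac14 .$$

Hence $\ell_N(f)\ge\gamma$. ∎

In the last example, the argument applies at $r=2$ for every $N$. At that level, no sound learner converges. Exceptional levels as in Theorem 4 are therefore unavoidable, even for safety.
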